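# A short proof of strong convergence for a parallel inertial Tseng splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suparatulatorn, Cholamjiak, Gibali and Mouktonglang proved that their parallel inertial Tseng type algorithm converges strongly to a common solution of finitely many monotone inclusions in a real Hilbert space. Their theorem assumes Lipschitz continuous forward operators, a nonempty common solution set, the usual conditions on the weights, and an inertial term that is negligible compared with the viscosity weight. We give a short, self-contained proof of the full theorem. A single estimate for the unsquared distance to the limit replaces the preliminary proof of boundedness, both recursions for the squared distance, the lemmas on real sequences, and the division into cases. The same proof allows weaker conditions on the parameters.

**MSC:** 47H05; 47J25; 65Y05

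**Keywords:** Common variational inclusion problem; Tseng's splitting algorithm; Viscosity approximation; Inertial method; Strong convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $F:\mathcal H\to\mathcal H$ and $G:\mathcal H\to2^{\mathcal H}$, the variational inclusion problem asks for a point $u$ with

$$0\in(F+G)u. \tag{1.1}$$

The forward-backward method [8] approaches (1.1) by iterating $J^G_\gamma(I-\gamma F)$, where $J_\gamma^G=(I+\gamma G)^{-1}$. Tseng [17] added a second forward step, so that a point $r$ is sent to the point $t$ given by

$$s=J_\gamma^G(r-\gamma Fr),\qquad t=s-\gamma(Fs-Fr). \tag{1.2}$$

This makes it possible to treat operators $F$ that are only monotone and Lipschitz continuous. Gibali and Thong [7] obtained strongly convergent methods by combining (1.2) with adaptive step sizes and with either a Mann type step or Moudafi's viscosity step [10].

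Suparatulatorn et al. [15] then considered the common variational inclusion problem

$$0\in(F_i+G_i)u\qquad\text{for all } i=1,\dots,K. \tag{1.3}$$

Their parallel inertial Tseng type algorithm (PITTA) extrapolates in the manner of Polyak [11], applies (1.2) to each inclusion, and passes the farthest of the resulting points to a viscosity step. Its strong convergence is their main result [15, Theorem 3.4]. The proof first bounds the iterates and then derives two recursions for the squared error. It ends with two cases, which are settled by the lemmas of Xu [19] and Maingé [9].

Shorter arguments are known for related methods. The lemma of Saejung and Yotkaew [12] absorbs the two cases. Tan, Liu and Qin [16] use it for inertial extragradient methods, including one of Tseng type, but they still need the boundedness proof and both recursions. Aoyama and Iemoto [1] treat the farthest-point rule for quasinonexpansive mappings by reducing it to a general strong convergence theorem from [2]. Barros et al. [3] analyze Halpern iterations in $\mathbb R^n$ with another lemma on real sequences.

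In this note we prove [15, Theorem 3.4] without any such lemma or general convergence theorem. We examine only the steps at which the error neither contracts by a prescribed factor nor ends below a given $\varepsilon$. At those steps one inequality, (3.7) below, shows successively that the iterates are bounded, that the residuals vanish, and that the error vanishes. Hence there are only finitely many such steps, and convergence follows.

Several ingredients are due to others. Lemma 3.1 reproves the basic estimates of [7, 17]. The idea of studying indices at which the error fails to decrease comes from [9, 12]. The alternative between being close and making progress is familiar from subgradient methods [13], and the final product estimate is standard [18, 19]. Measuring progress by a difference of unsquared distances goes back to Bruck and Reich [6], and it appears together with Maingé's lemma in, for example, [14]. Our contribution is the use of (3.7) for all three purposes, which we have not seen elsewhere.

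Section 2 contains the background on monotone operators, and Section 3 the algorithm and the proof. Section 4 gives special cases and an example. Section 5 compares the proof with earlier ones.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

**Definition 2.1** An operator $A:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle v-v',y-y'\rangle\ge0$ whenever $v\in Ay$ and $v'\in Ay'$. It is *maximal monotone* if, in addition, its graph lies in no larger monotone graph.

Apart from Banach's fixed point theorem, we use only the following textbook facts; see [4].

- If $G$ is maximal monotone and $\gamma>0$, then $J_\gamma^G$ is single-valued and defined on all of $\mathcal H$.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,w-P_Cx\rangle\le0$ for $x\in\mathcal H$ and $w\in C$.
- Every bounded sequence has a weakly convergent subsequence. If $x_k\to x$ and $y_k\rightharpoonup y$, then $\langle x_k,y_k\rangle\to\langle x,y\rangle$.

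Part (ii) of the next lemma is usually deduced from the maximal monotonicity of $F+G$ [5, Lemme 2.4]. We prove it directly.

**Lemma 2.2** *Let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous, let $G$ be maximal monotone, and put $A=F+G$.*

(i) *For $r\in\mathcal H$ and $\gamma>0$, the points in (1.2) satisfy $(r-t)/\gamma\in As$.*

(ii) *$0\in Aw$ if and only if $\langle v,y-w\rangle\ge0$ whenever $v\in Ay$.*

*Proof* (i) The definition of $s$ gives $r-\gamma Fr-s\in\gamma Gs$. Add $\gamma Fs$ to both sides.

(ii) The condition is necessary because $A$ is monotone. Conversely, assume the condition, and apply (i) with $r=w$ and $\gamma L<1$. Then

$$0\le\langle w-t,s-w\rangle=-\|s-w\|^2+\gamma\langle Fs-Fw,s-w\rangle\le-(1-\gamma L)\|s-w\|^2.$$

Thus $s=w$, hence $t=w$, and (i) reads $0\in Aw$. □

## 3 Main result

We work under the following assumptions.

**Assumption 1** For $i=1,\dots,K$, the mapping $F_i:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous with constant $L_i>0$, and $G_i:\mathcal H\to2^{\mathcal H}$ is maximal monotone.

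**Assumption 2** The solution set $\Phi$ of (1.3) is nonempty.

**Assumption 3** The parameters satisfy $\xi_k\ge0$, $a_k>0$, $b_k>0$, $a_k+b_k\le1$, $\sum_k a_k=\infty$, and $a_k/b_k\to0$.

**Assumption 4** The mapping $\varphi:\mathcal H\to\mathcal H$ is a contraction with constant $\rho\in[0,1)$.

Note that $a_k\le a_k/b_k\to0$. Assumptions 1, 2 and 4 are those of [15]. Assumption 3 is weaker than its counterpart there, which requires a bounded sequence $\xi_k\ge 0$, together with $a_k\in(0,1)$, $a_k\to0$, $\sum_ka_k=\infty$, and $0<b^*<b_k<b'\le1-a_k$ for some constants $b^*,b'$. Indeed, these conditions give $a_k/b_k\le a_k/b^*\to0$. Theorem 3.2 below therefore contains [15, Theorem 3.4].

---

**Algorithm 1** (PITTA [15])

**Initialization:** Choose $u_0,u_1\in\mathcal H$, and choose $\lambda_i\in(0,1)$ and $\gamma_1^i>0$ for each $i$. For $k=1,2,\dots$ perform the following steps.

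**Step 1.** Put $r_k=u_k+\xi_k(u_k-u_{k-1})$ and, for each $i$,

$$s_k^i=J^{G_i}_{\gamma_k^i}(r_k-\gamma_k^iF_ir_k),\qquad t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k).$$

**Step 2.** Among $t_k^1,\dots,t_k^K$, let $\bar t_k$ be any point farthest from $r_k$.

**Step 3.** Put

$$u_{k+1}=a_k\varphi(u_k)+(1-a_k-b_k)u_k+b_k\bar t_k$$

and, for each $i$,

$$\gamma_{k+1}^i=\begin{cases}\min\Big\{\lambda_i\dfrac{\|r_k-s_k^i\|}{\|F_ir_k-F_is_k^i\|},\ \gamma_k^i\Big\}&\text{if }F_ir_k\ne F_is_k^i,\\[2mm] \gamma_k^i&\text{otherwise.}\end{cases}$$

---

In [15] the algorithm halts if $s_k^i=r_k$ for every $i$, in which case $r_k\in\Phi$ by Lemma 2.2(i). Our argument does not use this test, so we omit it. In particular, every infinite run of the original algorithm is covered.

We first collect the standard properties of the Tseng step.

**Lemma 3.1** *Under Assumptions 1–4, the following hold.*

(i) *$\Phi$ is closed and convex.*

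(ii) *There are $c>0$ and $k_0\in\mathbb N$ such that, for all $k\ge k_0$ and $u\in\Phi$,*

$$c\,\|\bar t_k-r_k\|^2\le\|r_k-u\|^2-\|\bar t_k-u\|^2. \tag{3.1}$$

(iii) *If $\bar t_k-r_k\to0$ and $r_k\rightharpoonup w$ along a subsequence, then $w\in\Phi$.*

*Proof* (i) By Lemma 2.2(ii), $\Phi$ is an intersection of closed convex sets of the form $\{w:\langle v,y-w\rangle\ge0\}$.

(ii) Each sequence $\{\gamma_k^i\}_k$ is nonincreasing and, by Lipschitz continuity, bounded below by $\min\{\gamma_1^i,\lambda_i/L_i\}>0$. Hence $\gamma_k^i/\gamma_{k+1}^i\to1$. Fix $q$ with $\max_i\lambda_i<q<1$. By the step size rule, there is $k_0$ such that, for $k\ge k_0$ and all $i$,

$$\|t_k^i-s_k^i\|=\gamma_k^i\|F_is_k^i-F_ir_k\|\le\lambda_i\frac{\gamma_k^i}{\gamma_{k+1}^i}\|r_k-s_k^i\|\le q\|r_k-s_k^i\|.$$

Write $r,s,t$ for $r_k,s_k^i,t_k^i$. The triangle inequality gives

$$(1-q)\|r-s\|\le\|r-t\|\le2\|r-s\|. \tag{3.2}$$

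For $u\in\Phi$, Lemma 2.2 gives $\langle r-t,s-u\rangle\ge0$. Therefore

$$\begin{aligned}\|r-u\|^2-\|t-u\|^2&=\|r-s\|^2-\|t-s\|^2+2\langle r-t,s-u\rangle\\&\ge(1-q^2)\|r-s\|^2\ge\tfrac14(1-q^2)\|r-t\|^2.\end{aligned}$$

This holds for every $i$, so (3.1) holds with $c=(1-q^2)/4$.

(iii) Fix $i$ and take limits along the subsequence. By Step 2, $r_k-t_k^i\to0$. Hence $s_k^i\rightharpoonup w$ by (3.2), and $v_k:=(r_k-t_k^i)/\gamma_k^i\to0$ because the step sizes are bounded away from zero. If $v\in(F_i+G_i)y$, then Lemma 2.2(i) and monotonicity give

$$0\le\langle v-v_k,y-s_k^i\rangle\to\langle v,y-w\rangle.$$

So $0\in(F_i+G_i)w$ by Lemma 2.2(ii). □

We now prove the convergence theorem.

**Theorem 3.2** *Let Assumptions 1–4 hold, let $\{u_k\}$ be generated by Algorithm 1, and suppose that*

$$\theta_k:=\frac{\xi_k}{a_k}\|u_k-u_{k-1}\|\to0.$$

*Then $\{u_k\}$ converges strongly to the unique point $\mu$ satisfying $\mu=P_\Phi(\varphi(\mu))$.*

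*Proof* By Lemma 3.1(i), $P_\Phi\circ\varphi$ is a well-defined contraction, so it has a unique fixed point $\mu\in\Phi$. The vector $g:=\varphi(\mu)-\mu$ satisfies

$$\langle g,w-\mu\rangle\le0\qquad\text{for all }w\in\Phi. \tag{3.3}$$

Put

$$\sigma=\frac{1-\rho}{2},\qquad e_k=\|u_k-\mu\|,\qquad D_k=\|r_k-\mu\|-\|\bar t_k-\mu\|.$$

By (3.1), $D_k\ge0$ for $k\ge k_0$. Moreover, $\|r_k-u_k\|=a_k\theta_k\to0$, and

$$\|\bar t_k-\mu\|\le e_k+a_k\theta_k-D_k. \tag{3.4}$$

**Claim 1** *For each $\varepsilon>0$ there is $N$ such that*

$$e_{k+1}\le\max\{\varepsilon,\ (1-\sigma a_k)e_k\}\qquad\text{for all }k\ge N. \tag{3.5}$$

Suppose not. Then there is an infinite set $S$ of indices $k\ge k_0$ with

$$e_{k+1}>\varepsilon\qquad\text{and}\qquad e_{k+1}>(1-\sigma a_k)e_k. \tag{3.6}$$

In the proof of this claim, $k$ ranges over $S$ and all limits are taken along $S$. By Step 3,

$$u_{k+1}-\mu=a_kg+a_k\big(\varphi(u_k)-\varphi(\mu)\big)+(1-a_k-b_k)(u_k-\mu)+b_k(\bar t_k-\mu).$$

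Take the inner product with the unit vector $n_k=(u_{k+1}-\mu)/e_{k+1}$. The Cauchy–Schwarz inequality, (3.4) and $b_k\le1$ give

$$\begin{aligned}e_{k+1}&\le a_k\langle g,n_k\rangle+a_k\rho e_k+(1-a_k-b_k)e_k+b_k(e_k+a_k\theta_k-D_k)\\&\le(1-2\sigma a_k)e_k-b_kD_k+a_k\big(\langle g,n_k\rangle+\theta_k\big).\end{aligned}$$

Comparing this with the second inequality in (3.6) and dividing by $a_k$, we obtain

$$\boxed{\ \sigma e_k+\frac{b_k}{a_k}D_k\le\langle g,n_k\rangle+\theta_k\ } \tag{3.7}$$

Both terms on the left are nonnegative, and the right side is at most $\|g\|+\sup_j\theta_j$. Hence $u_k$ is bounded along $S$, and so are $r_k$ and $\varphi(u_k)$. Also $D_k\to0$, because $a_k/b_k\to0$. By (3.1),

$$c\,\|\bar t_k-r_k\|^2\le2\|r_k-\mu\|D_k\to0.$$

Since $r_k-u_k\to0$ and $a_k\to0$, it follows that

$$u_{k+1}-u_k=a_k\big(\varphi(u_k)-u_k\big)+b_k(\bar t_k-u_k)\to0.$$

Replace $S$ by an infinite subset along which $r_k\rightharpoonup w$ for some $w$. Then $u_{k+1}\rightharpoonup w$, and $w\in\Phi$ by Lemma 3.1(iii). From $e_{k+1}>\varepsilon$ and (3.3),

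$$\langle g,n_k\rangle\le\varepsilon^{-1}\max\{0,\langle g,u_{k+1}-\mu\rangle\}\to0.$$

Now (3.7) gives $e_k\to0$. Thus $\varepsilon<e_{k+1}\le e_k+\|u_{k+1}-u_k\|\to0$, a contradiction. This proves Claim 1.

**Claim 2** *The whole sequence $\{e_k\}$ tends to $0$.*

Fix $\varepsilon>0$ and take $N$ from Claim 1. Since $0<1-\sigma a_k<1$, iterating (3.5) gives

$$e_k\le\max\Big\{\varepsilon,\ e_N\prod_{j=N}^{k-1}(1-\sigma a_j)\Big\}\qquad\text{for all }k\ge N.$$

The product tends to $0$ because $\sum_ja_j=\infty$. Hence $e_k\le\varepsilon$ for all large $k$, and so $u_k\to\mu$. □

## 4 Illustrations

**Example 4.1** Let $K=1$ and $\xi_k=0$, and keep Assumptions 1–4. With $\varphi=0$, Algorithm 1 is the Mann Tseng type algorithm of [7], and Theorem 3.2 gives convergence to the solution of least norm. With $b_k=1-a_k$, it is the viscosity Tseng type algorithm of [7]. The second choice is excluded in [15], where the residual is controlled through a term carrying the factor $1-a_k-b_k$. Inequality (3.7) has no such factor, so one proof covers both algorithms.

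**Example 4.2** Assumption 3 allows $b_k\to0$, as in $a_k=1/(k+3)$ and $b_k=1/\sqrt{k+3}$. However, the condition $a_k/b_k\to0$ cannot be replaced by $a_k\to0$. Take $\mathcal H=\mathbb R$, $K=1$ and $F_1=0$, and let $G_1$ have graph $\{0\}\times\mathbb R$. Then $\Phi=\{0\}$ and $\bar t_k=0$ for all $k$. With $\varphi\equiv1$, $\xi_k=0$ and $a_k=b_k=1/(k+2)$, Step 3 becomes

$$u_{k+1}=a_k+(1-2a_k)u_k.$$

Starting from $u_1=1/2$, the sequence stays at $1/2\notin\Phi$.

## 5 Discussion

We have proved the strong convergence theorem of [15] from textbook facts alone, with no added hypothesis. The most economical earlier route that we know for direct proofs of this kind uses the Saejung–Yotkaew lemma, as carried out for related algorithms in [16]. All three arguments need facts like those in Lemma 3.1. The table lists what each needs beyond them.

| | Original proof [15] | Route of [12, 16] | This note |
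|---|---|---|---|
| Prior proof that the whole sequence is bounded | yes | yes | no |
| Separate one-step estimates for the error | three | three | one |
| Of these, estimates for the squared error | two | two | none |
| Imported lemmas on real sequences | Xu; Maingé | Saejung–Yotkaew | none |
| Monotone and nonmonotone cases | explicit | absorbed by the lemma | none |

The saving comes from not squaring the error. The term $\langle g,n_k\rangle$ is at most $\|g\|$ before anything is known about the iterates, and inertia contributes only the additive term $\theta_k$. The right side of (3.7) is therefore bounded from the outset, which lets this one inequality replace the three separate estimates.
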